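# Asymptotic expansion of interior penalty solutions of semilinear elliptic control problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interior penalty approximations of a semilinear elliptic control problem with a nonnegative distributed control. Bonnans and Silva expanded the central path under strict complementarity and a second order condition equivalent to quadratic growth. We remove the first hypothesis. Under quadratic growth alone, we determine the exact order of the control and state errors in every $L^r$ norm. We also show that, along subsequences, the rescaled errors converge to solutions of a nonlinear, possibly nonconvex, tangent problem. If the Hessian is positive on the span of the critical cone, which is automatic under the hypotheses of Bonnans and Silva, then the path is locally unique and their remainder estimate gains two derivatives. An example shows that uniqueness can fail under quadratic growth alone.

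**Key-words:** Optimal control of PDE, interior point methods, central path, strict complementarity, quadratic growth, expansion of solutions.

## 1 Introduction

The second order theory of elliptic control problems with bounds on the control is well developed. In particular, quadratic growth is characterized by positivity of the Hessian on the critical cone, whether or not strict complementarity holds [4, 5]. Interior point methods replace the bounds by a barrier term with a small weight $\varepsilon$ and follow the resulting central path. For their analysis in function space see [14, 17, 18], and see [2] for recent convergence and complexity results on nonconvex problems.

Expansions of the path at $\varepsilon=0$ were obtained by Alvarez, Bolte, Bonnans and Silva [1] for linear-quadratic control of ODEs, and by Bonnans and Silva [6] for the problem considered here. The main result of the latter paper, [6, Theorem 20], assumes that the optimal adjoint state vanishes only on a null set (strict complementarity) and that the second order condition holds. It states that the localized penalized problem has a unique solution. It also expands the state and the adjoint state in $W^{2,s}$ with remainder $o(\|\delta_\varepsilon\|_s)$, where $\delta_\varepsilon$ is the pointwise error made by the barrier when the adjoint state is frozen.

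Strict complementarity is essential to that proof, because it makes the optimality system differentiable. Paths without strict complementarity have been studied in finite dimension. Monteiro and Tsuchiya [12] treat monotone complementarity problems. Wright and Orban [19] obtain the distance to the solution, and information on the direction of approach, for the logarithmic barrier in nonlinear programming. Semialgebraic methods are used in [3, 11]. We know of no corresponding expansion for the elliptic problem.

In this paper the zero set of the adjoint state is arbitrary, and all the barriers of [6] are allowed. Assuming quadratic growth, we prove two-sided error estimates for all nearby stationary points of the penalized problems. We identify the limits of the rescaled errors through a tangent problem in which the barrier survives on that zero set. For logarithmic and power barriers, its critical points are in bijection with the branches of the central path, provided they are nondegenerate. Several branches can occur: in our example the original problem has a unique global solution, with quadratic growth, while the penalized problem has two solutions for every small $\varepsilon$.

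We also sharpen the expansion under the hypotheses of [6]. The remainder becomes $o(\|S\delta_\varepsilon\|_s)$, where $S$ is the solution operator of the linearized state equation. For the logarithmic barrier, a regular zero set and a $C^3$ nonlinearity, the $H^2$ remainder goes from $o(\varepsilon^{3/4})$ to $O(\varepsilon^{5/4}|\log\varepsilon|)$.

The elimination of the control and the use of $\delta_\varepsilon$ come from [1, 6, 14]. We replace the restoration theorem of [1] by a normalization and compactness argument, of a kind that is classical in second order analysis [5, 7], which we carry out in the weak norms $\|S\cdot\|_r$.

Section 2 states the problem and collects the preliminary estimates. Section 3 contains the expansion, the error bounds and the description of the branches. Section 4 treats the usual barriers, the cost function and the example of nonuniqueness.

## 2 Problem statement and preliminary results

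Let $\Omega\subset\mathbb R^n$ be open and bounded with $C^2$ boundary, and fix $s\in[2,\infty)$ with $s>n/2$. The data are $f\in L^s(\Omega)$, $\bar y\in L^\infty(\Omega)$, $N>0$, and a nondecreasing Lipschitz function $\phi\in C^2(\mathbb R)$. We write $\|\cdot\|_r$ and $\|\cdot\|_{m,r}$ for the norms of $L^r$ and $W^{m,r}$, $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $|E|$ for the measure of a set $E$. The notation $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

The state $y_u$ and the adjoint state $p_u$ of a control $u\in L^s$ solve
$$
-\Delta y+\phi(y)=f+u,\qquad -\Delta p+\phi'(y)p=y-\bar y\quad\text{in }\Omega,\qquad y=p=0\quad\text{on }\partial\Omega .
$$
Set $q_u:=-p_u/N$ and $G(u):=\frac12\|y_u-\bar y\|_2^2$. The control problem is
$$
\text{Min }\ J_0(u):=G(u)+\tfrac N2\|u\|_2^2\quad\text{subject to }u\in L^s,\ u\ge0. \tag{$\mathcal{CP}_0$}
$$

We use the following standard facts [5, 6, 8, 16]. The map $u\mapsto(y_u,p_u)$ takes weakly convergent sequences of $L^s$ to convergent sequences of $C(\bar\Omega)^2$. Moreover $p_u\in C^1(\bar\Omega)$, and $G$ is $C^1$ with $DG(u)=p_u$. For $0\le c\in L^\infty$, let $S_c$ be the inverse of $-\Delta+c$ with Dirichlet conditions. Then:

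- $S_c$ is order preserving and self-adjoint, and its norm on $L^r$, $1\le r\le\infty$, is at most $\|S_01\|_\infty$;
- $S_c$ is an isomorphism from $L^r$ onto $W^{2,r}\cap W^{1,r}_0$ for $1<r<\infty$;
- $S_c$ is compact from $L^r$ into $L^{r'}$ if $1\le r\le r'\le\infty$ and $1/r-1/r'<2/n$.

Fix a local solution $u_0$ of $(\mathcal{CP}_0)$ in $L^s$, with associated functions $y_0,p_0,q_0$. The first order condition reads $u_0=(q_0)_+$. We split $\Omega$ into
$$
A:=\{p_0>0\},\qquad B:=\{p_0=0\},\qquad I:=\{p_0<0\},
$$
and define
$$
S:=S_{\phi'(y_0)},\qquad \kappa:=1-p_0\phi''(y_0),\qquad Kv:=N^{-1}S(\kappa Sv),\qquad Q(v):=N\langle v+Kv,v\rangle .
$$
Thus $Q$ is the Hessian form of $J_0$ at $u_0$. Finitely many applications of the smoothing property of $S$ give
$$
h\in L^1,\quad |h|\le C+|Kh|\quad\Longrightarrow\quad h\in L^\infty. \tag{1}
$$

**Lemma 1.** *Let $u,u'$ be close to $u_0$ in $L^s$ and let $v=u'-u$. Then*
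$$
y_{u'}-y_u=Sv+Se_1,\qquad q_{u'}-q_u=-Kv+Se_2,\qquad \|e_1\|_r+\|e_2\|_r\le\omega\|Sv\|_r \tag{2}
$$
*for all $r\in[1,\infty]$, where $\omega=\omega(u,u')\to0$ as $u,u'\to u_0$ in $L^s$. If $\phi\in C^3$, then $\omega(u_0,u')=O(\|y_{u'}-y_0\|_\infty)$.*

*Proof.* Put $z=y_{u'}-y_u$, $\xi=p_{u'}-p_u$, $c_0=\phi'(y_0)$ and
$$
c=\int_0^1\phi'(y_u+tz)\,dt,\qquad c'=\phi'(y_{u'}),\qquad \kappa'=1-p_u\int_0^1\phi''(y_u+tz)\,dt .
$$
Subtracting the equations gives $z=S_cv$ and $\xi=S_{c'}(\kappa'z)$. Hence the identities in (2) hold with
$$
e_1=(c_0-c)z,\qquad e_2=-N^{-1}\big[\kappa Se_1+(\kappa'-\kappa)z+(c_0-c')\xi\big].
$$
The number $\omega_0=\|c-c_0\|_\infty+\|c'-c_0\|_\infty+\|\kappa'-\kappa\|_\infty$ has the properties claimed for $\omega$, and $\|e_1\|_r+\|e_2\|_r\le C\omega_0\|z\|_r$. For small $\omega_0$ the first identity gives $\|z\|_r\le2\|Sv\|_r$. □

In particular, for $u,u'$ close to $u_0$,
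$$
\|y_{u'}-y_u\|_r\asymp\|Sv\|_r,\qquad \|q_{u'}-q_u\|_r\le C\|Sv\|_r. \tag{3}
$$
Integrating $DG$ along a segment, we also obtain
$$
G(u_0+v)=G(u_0)+\langle p_0,v\rangle+\tfrac N2\langle Kv,v\rangle+o(\|v\|_2^2)\quad\text{as }\|v\|_s\to0. \tag{4}
$$

Throughout, the barrier is a convex function $\ell\in C^2(0,\infty)$, extended to $0$ by its limit, such that
$$
\lim_{t\downarrow0}\ell'(t)=-\infty,\qquad \lim_{t\downarrow0}\frac{\ell''(t)}{\ell'(t)}=-\infty. \tag{5}
$$
These are the assumptions of [6] without the growth condition at infinity. For $z\in\mathbb R$, let $\pi_\varepsilon(z)$ be the unique $t>0$ with
$$
t+\frac\varepsilon N\,\ell'(t)=z. \tag{6}
$$
This is the function of [6] with parameter $\varepsilon/N$, the normalization that matches the optimality condition $Nu+p_u+\varepsilon\ell'(u)=0$. Set
$$
\rho_\varepsilon:=\pi_\varepsilon(0),\qquad \delta_\varepsilon:=\pi_\varepsilon(q_0)-u_0 .
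$$

**Lemma 2.** *The function $\pi_\varepsilon$ is $C^1$ and $0<\pi_\varepsilon'\le1$. As $\varepsilon\downarrow0$:*

(i) *$\rho_\varepsilon\to0$ and $\varepsilon=o(\rho_\varepsilon)$.*

(ii) *$-C\varepsilon\le\delta_\varepsilon\le\rho_\varepsilon$, and $\delta_\varepsilon=\rho_\varepsilon$ on $B\cup\partial\Omega$. In particular $\|\delta_\varepsilon\|_\infty=\rho_\varepsilon$ for small $\varepsilon$.*

(iii) *$\pi_\varepsilon'\to\mathbf 1_{(0,\infty)}$ locally uniformly on $\mathbb R\setminus\{0\}$, and $\delta_\varepsilon(x)=O(\varepsilon)$ for each $x\in I$.*

(iv) *If $|B|>0$, then $\|S\delta_\varepsilon\|_r\asymp\rho_\varepsilon$ for every $r\in[1,\infty]$.*

*Proof.* By (6), $\pi_\varepsilon'=(1+\varepsilon\ell''(\pi_\varepsilon)/N)^{-1}$.

(i) For fixed $t>0$ the left side of (6) is eventually positive, so $\rho_\varepsilon\to0$. Then $\varepsilon/\rho_\varepsilon=N/|\ell'(\rho_\varepsilon)|\to0$.

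(ii) The bounds on $\pi_\varepsilon'$ give $\pi_\varepsilon(z)\le z_++\rho_\varepsilon$. If $\pi_\varepsilon(z)<z\le M$, then $z-\pi_\varepsilon(z)\le\varepsilon\ell'(M)/N$ by (6). Now use that $q_0$ is bounded.

(iii) For $z$ in a compact subset of $(0,\infty)$, the values $\pi_\varepsilon(z)$ stay in a compact subset of $(0,\infty)$. This gives both assertions for positive arguments. For $z<0$ and $t=\pi_\varepsilon(z)\le\rho_\varepsilon$ we have $\varepsilon|\ell'(t)|/N\ge|z|$. Hence $\varepsilon\ell''(t)/N\ge|z|\,\ell''(t)/|\ell'(t)|\to\infty$.

(iv) By (ii), $0\le\rho_\varepsilon S\mathbf 1_B\le S\delta_\varepsilon+C\varepsilon S1$. Since $S\mathbf 1_B\ne0$, the lower bound follows from (i). The upper bound follows from (ii). □

Let $\mathcal U(b):=\{u\in L^s:\ u\ge0,\ \|u-u_0\|_s\le b\}$. The localized penalized problem is
$$
\text{Min }\ J_\varepsilon(u):=J_0(u)+\varepsilon\int_\Omega\ell(u)\,dx\quad\text{subject to }u\in\mathcal U(b), \tag{$\mathcal{CP}^b_\varepsilon$}
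$$
and the set of stationary points of $J_\varepsilon$ in $\mathcal U(b)$ is
$$
\Sigma_\varepsilon(b):=\{u\in\mathcal U(b):\ u=\pi_\varepsilon(q_u)\}\subset C(\bar\Omega).
$$
We say that *quadratic growth* holds if, for some $c,b_0>0$,
$$
J_0(u)\ge J_0(u_0)+c\|u-u_0\|_2^2\quad\text{for all }u\in\mathcal U(b_0). \tag{7}
$$
The next statement is a variant of [6, Propositions 10 and 12].

**Proposition 3.** *Assume (7) and let $0<b\le b_0$. For small $\varepsilon$, problem $(\mathcal{CP}^b_\varepsilon)$ has solutions, and all of them belong to $\Sigma_\varepsilon(b)$.*

*Proof.* The set $\mathcal U(b)$ is weakly compact. The functional $J_\varepsilon$ is weakly lower semicontinuous, and it is finite at $u_0+\eta$ for constants $\eta>0$. So a solution $u_\varepsilon$ exists. Comparison with $u_0+\eta$ for small $\eta$ gives $\limsup J_\varepsilon(u_\varepsilon)\le J_0(u_0)$. Since $\ell$ has an affine minorant, $J_\varepsilon\ge J_0-C\varepsilon$ on $\mathcal U(b)$. By (7), $u_\varepsilon\to u_0$ in $L^2$.

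Let $H(x,t)=p_{u_\varepsilon}(x)t+\frac N2t^2+\varepsilon\ell(t)$. This function is strictly convex in $t$, with minimizer $\hat u=\pi_\varepsilon(q_{u_\varepsilon})$. As $G$ is differentiable and $J_\varepsilon-G$ is convex, $u_\varepsilon$ minimizes $\int H(x,u)\,dx$ over $\mathcal U(b)$.

Project $u_\varepsilon(x)$ onto the interval with endpoints $u_0(x)$ and $\hat u(x)$. This keeps the control in $\mathcal U(b)$, and it strictly decreases $H$ wherever it changes the value. Therefore $u_\varepsilon$ lies between $u_0$ and $\hat u$ almost everywhere. So $u_\varepsilon$ is uniformly bounded and tends to $u_0$ in $L^s$.

For small $\varepsilon$, the control $u_\varepsilon+t(\hat u-u_\varepsilon)$ is then feasible for small $t>0$. This forces $u_\varepsilon=\hat u$. □

## 3 Main results

The critical cone at $u_0$ is
$$
\mathcal C:=\{h\in L^2:\ h=0\text{ on }A,\ h\ge0\text{ on }B\}.
$$
We consider three conditions.

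**(H1)** $|B|=0$.

**(H2)** $Q(h)>0$ for all $h\in\mathcal C\setminus\{0\}$.

**(H3)** $Q(h)>0$ for all $h\in L^2\setminus\{0\}$ that vanish on $A$.

Condition (H2) is equivalent to (7), and also to $Q\ge c\|\cdot\|_2^2$ on $\mathcal C$ for some $c>0$. See [5, Theorem 6.31] and [6, Theorem 17 and Lemma 18]. Since $K$ is compact, (H3) likewise implies that $Q$ is coercive on the functions vanishing on $A$.

Theorem 20 of [6] assumes (H1) and (H2), which together imply (H3). Condition (H3) also holds whenever $\kappa\ge0$, for instance when $\phi$ is affine. Our standing assumption will be (H2).

The basic tool is a stability estimate which does not require the coefficients to converge on $B$.

**Lemma 4.** *Let $r\in[1,\infty]$ and $v_k,g_k,w_k\in L^\infty$. Let $a_k:\Omega\to[0,1]$ be measurable, with $a_k\to\mathbf 1_I$ a.e. on $\Omega\setminus B$. Suppose that*
$$
v_k=g_k+a_kw_k,\qquad \|w_k+Kv_k\|_r\le\omega_k\|Sv_k\|_r,\qquad \omega_k\to0 .
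$$
*Assume one of the following:*

(a) *(H3) holds;*

(b) *(H2) holds and $a_kw_k\ge-C\|Sg_k\|_r$ a.e. on $B$.*

*Then there is $C'$ such that $\|Sv_k\|_r\le C'\|Sg_k\|_r$ for all large $k$.*

*Proof.* Suppose not. After extraction and scaling, $\|Sv_k\|_r=1$ and $\|Sg_k\|_r\to0$. Since $Kv_k=N^{-1}S(\kappa Sv_k)$ and $S$ is compact, we may assume that $w_k\to w$ in $L^r$. We may also assume that $a_k\to a$ weakly-$*$ in $L^\infty$, where $0\le a\le1$ and $a=\mathbf 1_I$ outside $B$.

Put $h=aw$. Then $a_kw_k\to h$ weakly in $L^r$ if $r<\infty$, and weakly in $L^s$ if $r=\infty$. In both cases compactness gives $Sv_k\to Sh$ in $L^r$. Thus $h\neq0$ and $w=-Kh$. By (1), $h$ is bounded. It vanishes on $A$, and
$$
Q(h)=N\int_\Omega h(h-w)\,dx=N\int_\Omega a(a-1)w^2\,dx\le0 .
$$
This contradicts (H3). In case (b), the weak limit $h$ is nonnegative on $B$. Then $h\in\mathcal C$, which contradicts (H2). □

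We next describe the barrier at the scale $\rho_\varepsilon$. Define
$$
\theta_\varepsilon(w):=\frac{\pi_\varepsilon(\rho_\varepsilon w)}{\rho_\varepsilon},\qquad
\Theta_\varepsilon(x,w):=\frac{\pi_\varepsilon(q_0(x)+\rho_\varepsilon w)-u_0(x)}{\rho_\varepsilon}.
$$
Call a sequence $\varepsilon\downarrow0$ *admissible* if, along it, $\theta_\varepsilon(w)$ has a limit $\theta(w)$ for every $w\in\mathbb R$, and $\pi_\varepsilon(z)/\rho_\varepsilon$ has a limit $\alpha(z)$ for every $z<0$. This notion depends only on $\ell$ and $N$. The usual barriers satisfy

**(R)** $\ t\ell''(t)/\ell'(t)\to-\gamma$ as $t\downarrow0$, for some $\gamma\in[0,\infty)$.

**Lemma 5.** (i) *Every sequence $\varepsilon\downarrow0$ has an admissible subsequence.*

(ii) *For small $\varepsilon$, $|\Theta_\varepsilon(x,w)|\le1+|w|$. Along an admissible sequence, for each $x$ and locally uniformly in $w$,*
$$
\Theta_\varepsilon(x,w)\to\Theta(x,w):=\begin{cases}w,&x\in I,\\ \theta(w),&x\in B,\\ \alpha(q_0(x)),&x\in A.\end{cases}
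$$

(iii) *Under (R), every sequence is admissible and $\alpha=0$. If $\gamma=0$, then $\theta(w)=(1+w)_+$. If $\gamma>0$, then $\theta(w)$ is the positive root of $t-t^{-\gamma}=w$, and $\theta_\varepsilon'\to\theta'$ locally uniformly.*

*Proof.* (i) The functions $\theta_\varepsilon$ are 1-Lipschitz with $\theta_\varepsilon(0)=1$. The functions $\pi_\varepsilon/\rho_\varepsilon$ are nondecreasing from $(-\infty,0)$ into $[0,1]$. Apply the theorems of Arzelà–Ascoli and Helly.

(ii) On $B$ we have $\Theta_\varepsilon=\theta_\varepsilon$. The rest follows from Lemma 2 and the identity
$$
\Theta_\varepsilon(x,w)=\frac{\delta_\varepsilon(x)}{\rho_\varepsilon}+\int_0^w\pi_\varepsilon'(q_0(x)+\rho_\varepsilon t)\,dt .
$$

(iii) By (6), $\theta_\varepsilon^{-1}(t)=t-\ell'(\rho_\varepsilon t)/\ell'(\rho_\varepsilon)$. Integrating (R) shows that this function tends to $t-t^{-\gamma}$ locally uniformly on $(0,\infty)$. By (R) again, its derivative converges in the same sense. The assertions on $\theta$ follow by monotonicity.

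For $z<0$ and $M>0$ we eventually have $\pi_\varepsilon(z)/\rho_\varepsilon\le\theta_\varepsilon(-M)$. Since $\theta(-M)\to0$ as $M\to\infty$, we get $\alpha=0$. □

For a function $w$ on $\Omega$ we write $\Theta(w)$ for $\Theta(\cdot,w(\cdot))$, and similarly for $\Theta_\varepsilon$.

Given an admissible sequence, let $\Phi(w)=\int_0^w\theta$ and $L(t):=\Phi^*(t)-t^2/2$, where $\Phi^*$ is the Fenchel conjugate. Because $\theta$ is nonnegative, nondecreasing and 1-Lipschitz, $L$ is proper, convex and lower semicontinuous, and $L=+\infty$ on $(-\infty,0)$. The unique minimizer of $t\mapsto t^2/2+L(t)-wt$ is $\theta(w)$, and
$$
\tfrac12\theta(w)^2+L(\theta(w))=w\theta(w)-\Phi(w). \tag{8}
$$
Under (R) we simply have $L'(t)=-t^{-\gamma}$ for $t>0$. The *tangent problem* is
$$
\text{Min }\ T(v):=\frac{Q(v)}{2N}+\int_BL(v)\,dx\quad\text{subject to }v\in L^2,\ v=\alpha(q_0)\text{ on }A. \tag{$\mathcal T$}
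$$
A *critical point* of $(\mathcal T)$ is a function $v\in L^2$ such that $v=\Theta(-Kv)$. Critical points are bounded, by (1).

Under (H3) we also use a tangent problem that depends on $\varepsilon$:
$$
\text{Min }\ \tfrac12Q(v)-N\int_I\delta_\varepsilon v\,dx+\varepsilon\int_B\ell(v)\,dx\quad\text{subject to }v\in L^2,\ v=\delta_\varepsilon\text{ on }A,\ v\ge0\text{ on }B. \tag{$\mathcal T_\varepsilon$}
$$

**Lemma 6.** *Under (H2), problem $(\mathcal T)$ has solutions, and they are critical points. Under (H3), problem $(\mathcal T_\varepsilon)$ has a unique solution $v_\varepsilon$. It is bounded and satisfies*
$$
v_\varepsilon=\delta_\varepsilon-\mathbf 1_IKv_\varepsilon\ \text{ on }\Omega\setminus B,\qquad v_\varepsilon=\pi_\varepsilon(-Kv_\varepsilon)\ \text{ on }B. \tag{9}
$$

*Proof.* The functional $T$ is finite at $\Theta(0)$ and weakly lower semicontinuous. If $v$ is feasible and $T(v)<\infty$, then $v-\alpha(q_0)\mathbf 1_A\in\mathcal C$. Since $L$ has an affine minorant, (H2) makes $T$ coercive on the feasible set. So a solution $v$ exists.

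This solution minimizes $v'\mapsto\langle Kv,v'\rangle+\frac12\|v'\|_2^2+\int_BL(v')$ over the feasible set. Pointwise minimization gives $v=\Theta(-Kv)$.

Under (H3), problem $(\mathcal T_\varepsilon)$ is strongly convex. The same reasoning gives (9), and (1) gives boundedness. □

We come to the main theorem. The functions associated with $u_\varepsilon$ are denoted by $y_\varepsilon,p_\varepsilon,q_\varepsilon$.

**Theorem 7.** *Let $u_0$ be a local solution of $(\mathcal{CP}_0)$ satisfying (H2), and let $\ell$ satisfy (5). Fix $b>0$ small enough. For small $\varepsilon$, problem $(\mathcal{CP}^b_\varepsilon)$ has solutions, and they all lie in $\Sigma_\varepsilon(b)$. For any choice of $u_\varepsilon\in\Sigma_\varepsilon(b)$, the following hold as $\varepsilon\downarrow0$.*

(i) *For every $r\in[1,\infty]$,*
$$
\|u_\varepsilon-u_0\|_r\asymp\|\delta_\varepsilon\|_r,\qquad \|y_\varepsilon-y_0\|_r\asymp\|S\delta_\varepsilon\|_r,\qquad \|p_\varepsilon-p_0\|_r=O(\|S\delta_\varepsilon\|_r).
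$$

(ii) *For every admissible sequence there are a subsequence and a critical point $v$ of $(\mathcal T)$ such that, along the subsequence and for all $r\in(1,\infty)$,*
$$
\|u_\varepsilon-u_0-\rho_\varepsilon v\|_r+\|y_\varepsilon-y_0-\rho_\varepsilon Sv\|_{2,r}+\|p_\varepsilon-p_0-\rho_\varepsilon NKv\|_{2,r}=o(\rho_\varepsilon). \tag{10}
$$
*If the controls $u_\varepsilon$ solve $(\mathcal{CP}^b_\varepsilon)$, then $v$ solves $(\mathcal T)$.*

(iii) *If (H3) holds, then $\Sigma_\varepsilon(b)$ has exactly one element for small $\varepsilon$, and for all $r\in(1,\infty)$,*
$$
\|u_\varepsilon-u_0-v_\varepsilon\|_r+\|y_\varepsilon-y_0-Sv_\varepsilon\|_{2,r}+\|p_\varepsilon-p_0-NKv_\varepsilon\|_{2,r}=o(\|S\delta_\varepsilon\|_r). \tag{11}
$$

*Proof.* The first assertion is Proposition 3. For a stationary point $u_\varepsilon$, put $d_\varepsilon=u_\varepsilon-u_0$ and $w_\varepsilon=q_\varepsilon-q_0$. Then
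$$
d_\varepsilon=\delta_\varepsilon+a_\varepsilon w_\varepsilon,\qquad a_\varepsilon:=\int_0^1\pi_\varepsilon'(q_0+tw_\varepsilon)\,dt\in[0,1]. \tag{12}
$$
Below, $e_1,e_2,\omega$ refer to Lemma 1 for the pair $(u_0,u_\varepsilon)$.

(i) Consider first any sequence of stationary points with $\varepsilon\to0$ and $u_\varepsilon\to u_0$ in $L^s$. Then $w_\varepsilon\to0$ uniformly, so $a_\varepsilon\to\mathbf 1_I$ outside $B$ by Lemma 2(iii). If $|B|>0$, Lemma 2(iv) gives
$$
a_\varepsilon w_\varepsilon=u_\varepsilon-\rho_\varepsilon\ge-\rho_\varepsilon\ge-C\|S\delta_\varepsilon\|_r\quad\text{on }B .
$$
By Lemmas 1 and 4(b), $\|Sd_\varepsilon\|_r=O(\|S\delta_\varepsilon\|_r)$. On the other hand, (3) and (12) yield
$$
\|d_\varepsilon-\delta_\varepsilon\|_r\le\|w_\varepsilon\|_r\le C\|Sd_\varepsilon\|_r .
$$
It follows first that $\|S\delta_\varepsilon\|_r\asymp\|Sd_\varepsilon\|_r$, and then that $\|d_\varepsilon-\delta_\varepsilon\|_r\le C\min(\|d_\varepsilon\|_r,\|\delta_\varepsilon\|_r)$. Together with (3), this proves the estimates of (i) along the sequence. In particular $\|d_\varepsilon\|_\infty=O(\rho_\varepsilon)$.

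Consequently there are $b,\bar\varepsilon,C_0>0$ such that
$$
\|u-u_0\|_\infty\le C_0\rho_\varepsilon\quad\text{for all }\varepsilon\le\bar\varepsilon\text{ and }u\in\Sigma_\varepsilon(b). \tag{13}
$$
Indeed, if (13) failed for $b=\bar\varepsilon=1/k$ and $C_0=k$, for every $k$, we would obtain a sequence contradicting the previous paragraph. For this $b$, or any smaller one, every choice of $u_\varepsilon$ converges to $u_0$. This proves (i).

(ii) Write $\rho=\rho_\varepsilon$. By (2) and (13), $w_\varepsilon/\rho$ is the image under $S$ of a bounded family in $L^\infty$. So a subsequence converges uniformly to some $w$. By Lemma 5 and dominated convergence,
$$
d_\varepsilon/\rho=\Theta_\varepsilon(w_\varepsilon/\rho)\to v:=\Theta(w)\quad\text{in }L^r,\ r<\infty .
$$
Now (2) gives $w=-Kv$ and (10).

To treat minimizers we expand the penalized cost. Let $\Psi_\varepsilon$ be the conjugate of $t\mapsto t^2/2+\varepsilon\ell(t)/N$, $t\ge0$, so that $\Psi_\varepsilon'=\pi_\varepsilon$. Let $\xi$ range over a bounded subset of $C(\bar\Omega)$, and set $\nu=\Theta_\varepsilon(\xi)$ and $u=\pi_\varepsilon(q_0+\rho\xi)=u_0+\rho\nu$. The Fenchel equality gives
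$$
\begin{aligned}
\tfrac12u^2+\tfrac\varepsilon N\ell(u)&=(q_0+\rho\xi)u-\Psi_\varepsilon(q_0+\rho\xi)\\
&=q_0u_0-\Psi_\varepsilon(q_0)+\rho q_0\nu+\rho^2\Big(\xi\nu-\int_0^\xi\Theta_\varepsilon(x,t)\,dt\Big).
\end{aligned}
$$
Multiply by $N$, integrate, and add (4). The terms of order $\rho$ cancel because $p_0=-Nq_0$. Hence, with $c_\varepsilon$ independent of $\xi$,
$$
\frac{J_\varepsilon(u)-c_\varepsilon}{N\rho^2}=\tfrac12\langle K\nu,\nu\rangle+\int_\Omega\Big(\xi\nu-\int_0^\xi\Theta_\varepsilon(x,t)\,dt\Big)dx+o(1). \tag{14}
$$
If $\xi=\xi_\varepsilon\to\xi_0$ uniformly, then by Lemma 5 and (8) the right side tends to
$$
T(\Theta(\xi_0))-\tfrac12\int_A\alpha(q_0)^2\,dx .
$$
Let $v^*$ solve $(\mathcal T)$ and put $\xi^*=-Kv^*$, so that $\Theta(\xi^*)=v^*$. The control $\pi_\varepsilon(q_0+\rho\xi^*)$ belongs to $\mathcal U(b)$ for small $\varepsilon$. If $u_\varepsilon$ is optimal, comparing (14) for $\xi=w_\varepsilon/\rho$ and for $\xi=\xi^*$ yields $T(v)\le T(v^*)$.

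(iii) Suppose that along some sequence $\varepsilon\to0$ there are distinct $u,u'\in\Sigma_\varepsilon(b)$. As in (12), $u'-u=a(q_{u'}-q_u)$, with $0\le a\le1$ and $a\to\mathbf 1_I$ outside $B$. Lemmas 1 and 4(a), with $g_k=0$, give $S(u'-u)=0$ eventually. This is a contradiction.

Now let $h_\varepsilon=d_\varepsilon-v_\varepsilon$. By (2), $w_\varepsilon+Kv_\varepsilon=-Kh_\varepsilon+Se_2$. By (9) and (12),
$$
h_\varepsilon=\begin{cases}\pi_\varepsilon(w_\varepsilon)-\pi_\varepsilon(-Kv_\varepsilon)&\text{on }B,\\ \mathbf 1_I(w_\varepsilon+Kv_\varepsilon)+(a_\varepsilon-\mathbf 1_I)w_\varepsilon&\text{on }\Omega\setminus B.\end{cases}
$$
So there is a measurable $\tilde a_\varepsilon:\Omega\to[0,1]$, equal to $\mathbf 1_I$ outside $B$, such that
$$
h_\varepsilon=g_\varepsilon-\tilde a_\varepsilon Kh_\varepsilon,\qquad g_\varepsilon:=\tilde a_\varepsilon Se_2+\mathbf 1_{\Omega\setminus B}(a_\varepsilon-\mathbf 1_I)w_\varepsilon .
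$$
Lemma 4(a) gives $\|Sh_\varepsilon\|_r\le C\|Sg_\varepsilon\|_r$, and therefore $\|h_\varepsilon\|_r\le C\|g_\varepsilon\|_r$. The state and adjoint remainders in (11) equal $S(h_\varepsilon+e_1)$ and $N(Kh_\varepsilon-Se_2)$. Thus the left side of (11) is at most
$$
C\big(\omega\|S\delta_\varepsilon\|_r+\|\mathbf 1_{\Omega\setminus B}(a_\varepsilon-\mathbf 1_I)w_\varepsilon\|_r\big). \tag{15}
$$
By (2), part (i) and the smoothing property of $S$, we have $\|w_\varepsilon\|_{r'}\le C\|S\delta_\varepsilon\|_r$ for some $r'>r$. Also $\mathbf 1_{\Omega\setminus B}(a_\varepsilon-\mathbf 1_I)\to0$ in every $L^m$ with $m<\infty$. By Hölder's inequality, (15) is $o(\|S\delta_\varepsilon\|_r)$. □

**Remark.** Under (H1) and (H2), the substitution $v=\delta_\varepsilon+h$ turns $(\mathcal T_\varepsilon)$ into the minimization of $\frac12\int_\Omega[Nh^2+\kappa(S(h+\delta_\varepsilon))^2]\,dx$ over $h\in\mathcal C$. This is the quadratic problem that defines the principal term in [6, Theorem 20]. Part (iii) with $r=s$ therefore contains that theorem, with $o(\|S\delta_\varepsilon\|_s)$ in place of $o(\|\delta_\varepsilon\|_s)$.

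**Corollary 8** (Error bounds). *Under the assumptions of Theorem 7:*

(i) *$\|u_\varepsilon-u_0\|_\infty\asymp\rho_\varepsilon$, and $\|y_\varepsilon-y_0\|_{2,r}\asymp\|\delta_\varepsilon\|_r$ for $1<r<\infty$.*

(ii) *If $|B|>0$, then $\|u_\varepsilon-u_0\|_r\asymp\|y_\varepsilon-y_0\|_r\asymp\rho_\varepsilon$ for all $r\in[1,\infty]$. In particular $v\ne0$ in (10).*

(iii) *If $|B|=0$ and (R) holds, then $\|u_\varepsilon-u_0\|_r+\|y_\varepsilon-y_0\|_\infty=o(\rho_\varepsilon)$ for all $r<\infty$.*

*Proof.* By (2), $\|y_\varepsilon-y_0\|_{2,r}\asymp\|d_\varepsilon+e_1\|_r\asymp\|d_\varepsilon\|_r$. So (i) and (ii) follow from Theorem 7(i) and Lemma 2. In case (iii), $\delta_\varepsilon/\rho_\varepsilon=\Theta_\varepsilon(0)$ tends to $0$ boundedly and almost everywhere, and Theorem 7(i) applies again. □

Theorem 7(ii) has a converse. Assume (R) with $\gamma>0$, so that $\Theta$ is $C^1$ in $w$. For a critical point $v$, put $\bar a=\partial_w\Theta(\cdot,-Kv)$. We call $v$ *nondegenerate* if the operator $\Lambda\xi:=\xi+K(\bar a\xi)$ is injective on $C(\bar\Omega)$.

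**Theorem 9.** *Assume (H2) and (R) with $\gamma>0$, and let $b$ be as in Theorem 7.*

(i) *For each nondegenerate critical point $v$ of $(\mathcal T)$ there is $\eta>0$ such that, for small $\varepsilon$, exactly one $u_\varepsilon\in\Sigma_\varepsilon(b)$ satisfies $\|(q_\varepsilon-q_0)/\rho_\varepsilon+Kv\|_\infty\le\eta$. This branch satisfies (10) as $\varepsilon\downarrow0$.*

(ii) *If all critical points are nondegenerate, then their number is finite, and it equals the cardinality of $\Sigma_\varepsilon(b)$ for small $\varepsilon$.*

*Proof.* (i) We use the contraction argument behind the restoration theorem of [1], after rescaling. For $w\in C(\bar\Omega)$, let $u=u_0+\rho_\varepsilon\Theta_\varepsilon(w)$ and $F_\varepsilon(w)=(q_u-q_0)/\rho_\varepsilon$. Fixed points of $F_\varepsilon$ correspond bijectively to solutions of $u=\pi_\varepsilon(q_u)$. For bounded $w$ and small $\varepsilon$ we have $u\in\mathcal U(b)$.

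Let $\bar w=-Kv$. By Lemmas 1 and 5, $F_\varepsilon(\bar w)\to\bar w$. For $w,w'$ in a bounded set,
$$
F_\varepsilon(w')-F_\varepsilon(w)=-K\big(a(w'-w)\big)+o(1)\|w'-w\|_\infty\quad\text{in }C(\bar\Omega),
$$
where $a=\int_0^1\partial_w\Theta_\varepsilon(\cdot,w+t(w'-w))\,dt\in[0,1]$. When $\varepsilon\to0$ and $w,w'\to\bar w$, Lemmas 2(iii) and 5(iii) show that $a\to\bar a$ pointwise, hence in $L^s$.

By the Fredholm alternative, $\Lambda$ is invertible. For small $\eta$ and $\varepsilon$, the map
$$
w\mapsto\Lambda^{-1}\big(F_\varepsilon(w)+K(\bar aw)\big)
$$
is therefore $\frac12$-Lipschitz on the closed ball of centre $\bar w$ and radius $\eta$, and it moves $\bar w$ by $o(1)$. So it has exactly one fixed point in this ball, and this point tends to $\bar w$. The map has the same fixed points as $F_\varepsilon$. Expansion (10) follows as in Theorem 7(ii).

(ii) By (i) and (13), all critical points satisfy $\|v\|_\infty\le C_0$. The corresponding functions $w=-Kv$ are the solutions of $w=-K\Theta(w)$, so they form a compact subset of $C(\bar\Omega)$. Its points are isolated, by the uniqueness in (i). Hence it is finite. Distinct critical points give distinct branches, by (10). By Theorem 7(ii), for small $\varepsilon$ every element of $\Sigma_\varepsilon(b)$ lies on one of these branches. □

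## 4 Examples

### 4.1 Error estimates for the central path

The four barriers discussed in [6] satisfy (R), so $\alpha=0$ and $(\mathcal T)$ is a problem over $\mathcal C$. The table gives $\rho_\varepsilon$ and, up to an additive constant, the function $L$ on $(0,\infty)$.

| $\ell(t)$ | $\gamma$ | $\rho_\varepsilon$ | $L(t)$ |
|---|---|---|---|
| $t^{-\beta}$, $\beta>0$ | $1+\beta$ | $(\beta\varepsilon/N)^{1/(2+\beta)}$ | $t^{-\beta}/\beta$ |
| $-t^\beta$, $0<\beta<1$ | $1-\beta$ | $(\beta\varepsilon/N)^{1/(2-\beta)}$ | $-t^\beta/\beta$ |
| $t\log t$ | $0$ | $\sim(\varepsilon/N)\log(1/\varepsilon)$ | $-t$ |
| $-\log t$ | $1$ | $(\varepsilon/N)^{1/2}$ | $-\log t$ |

By Corollary 8, the $O(\rho_\varepsilon)$ bounds of [6, Section 4.1] hold under (H2) alone. For the state they are attained if and only if (H1) fails.

The next result shows what (11) gains when (H1) holds. The order $\varepsilon|\log\varepsilon|$ appears for ODEs in [1], and the upper bound $O(\varepsilon^{3/4})$ in $L^2$ is in [6, Theorem 22].

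**Proposition 10.** *Let $\ell=-\log$ and assume (H2). Suppose that $\nabla p_0\ne0$ at every point of $\bar\Omega$ where $p_0=0$. Let $\mu$ be the measure $|\nabla p_0|^{-1}\mathcal H^{n-1}$ on $B$, and let $1<r<\infty$. Then:*

(i) *$\|\delta_\varepsilon\|_r\asymp\varepsilon^{1/2+1/(2r)}$.*

(ii) *The remainder in (11) is $o(\varepsilon|\log\varepsilon|)$. If $\phi\in C^3$, it is $O(\varepsilon^{1+1/(2r)}|\log\varepsilon|)$.*

(iii) *$(y_\varepsilon-y_0)/(\varepsilon|\log\varepsilon|)$ converges uniformly to the unique $z\in C(\bar\Omega)$ such that*
$$
z+N^{-1}S\big(\mathbf 1_IS(\kappa z)\big)=S\mu. \tag{16}
$$
*This function is nonzero if and only if $B\neq\emptyset$.*

*Proof.* The set $B$ is a compact $C^1$ hypersurface in $\Omega$, possibly empty. So (H1) and (H3) hold. Solving (6), we find $\delta_\varepsilon=g_\varepsilon(p_0)$, where now
$$
g_\varepsilon(t):=\frac{2\varepsilon}{|t|+\sqrt{t^2+4N\varepsilon}}\asymp\frac{\varepsilon}{|t|+\sqrt\varepsilon}.
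$$
For small $t_0$, the set $\{|p_0|<t_0\}$ is the disjoint union of a neighbourhood $V$ of $B$ and a boundary strip where $|p_0|\asymp\operatorname{dist}(\cdot,\partial\Omega)$. The measure of $\{|p_0|<t\}$ is of exact order $t$ for small $t$. This gives (i).

Let $\psi\in C_c^\infty(\Omega)$ and $m>1$. Outside $V$ we have $\delta_\varepsilon\le C\varepsilon/\operatorname{dist}(\cdot,\partial\Omega)$. Hardy's inequality and the coarea formula give
$$
\int_\Omega\delta_\varepsilon\psi\,dx=\int_{-t_0}^{t_0}g_\varepsilon(t)M(t)\,dt+O(\varepsilon)\|\psi\|_{1,m},\qquad M(t):=\int_{V\cap\{p_0=t\}}\frac{\psi}{|\nabla p_0|}\,d\mathcal H^{n-1}.
$$
These level sets are locally $C^1$ graphs, uniformly in $t$. Hence $M$ is continuous and, by the trace inequality, $|M|\le C\|\psi\|_{1,m}$. The functions $g_\varepsilon/(\varepsilon|\log\varepsilon|)$ tend to $0$ uniformly away from $0$, and their integrals over $(-t_0,t_0)$ tend to $1$.

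It follows that $\delta_\varepsilon/(\varepsilon|\log\varepsilon|)\to\mu$ weakly in $W^{-1,m'}$, where $m'=m/(m-1)$. The operator $S$ is bounded from $W^{-1,m'}$ to $W^{1,m'}_0$ [15]. Taking $m'>\max(n,2)$, we obtain
$$
S\delta_\varepsilon/(\varepsilon|\log\varepsilon|)\to S\mu\quad\text{uniformly}. \tag{17}
$$
This proves the first claim in (ii).

By Theorem 7(i), $\|w_\varepsilon\|_\infty=O(\varepsilon|\log\varepsilon|)$. If $\phi\in C^3$, then $\omega$ satisfies the same bound. Direct calculation gives $|\pi_\varepsilon'(t)-\mathbf 1_{(0,\infty)}(t)|\le C\sqrt\varepsilon/(|t|+\sqrt\varepsilon)$. Treating separately the sets where $|q_0|\le\sqrt\varepsilon$ and $|q_0|>\sqrt\varepsilon$, we deduce that $|a_\varepsilon-\mathbf 1_I|\le C\delta_\varepsilon/\sqrt\varepsilon$. The second claim in (ii) now follows from (15) and (i).

The left side of (16) defines a compact perturbation of the identity on $C(\bar\Omega)$. If $z$ is in its kernel, then $h=-N^{-1}\mathbf 1_IS(\kappa z)$ satisfies $z=Sh$ and $h=-\mathbf 1_IKh$. Thus $h\in\mathcal C$ and $Q(h)=0$, so $z=0$. The operator is therefore invertible. By (9), $Sv_\varepsilon$ solves (16) with $S\delta_\varepsilon$ in place of $S\mu$. Now (17), and (11) with $r=s$, give (iii). □

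### 4.2 Error estimate for the cost function

For the logarithmic barrier, [6, Theorem 23] gives an $O(\varepsilon)$ error in the cost under (H1) and (H2). We obtain the leading coefficient under (H2) alone. It is the same for all branches.

**Proposition 11.** *Let $\ell=-\log$. Under the assumptions of Theorem 7,*
$$
J_0(u_\varepsilon)-J_0(u_0)=\big(|A|+\tfrac12|B|\big)\varepsilon+o(\varepsilon).
$$

*Proof.* It suffices to argue along subsequences on which (10) holds. Since $\rho_\varepsilon^2=\varepsilon/N$, expansion (4) gives
$$
J_0(u_\varepsilon)-J_0(u_0)=\int_Ap_0u_\varepsilon\,dx+\frac{\varepsilon}{2N}Q(v)+o(\varepsilon).
$$
The equation $v=\Theta(-Kv)$ implies $v(v+Kv)=\mathbf 1_B$, so $Q(v)=N|B|$.

Stationarity of $u_\varepsilon$ gives $p_0u_\varepsilon=\varepsilon-u_\varepsilon(Nu_\varepsilon+p_\varepsilon-p_0)$. On $A$ the last factor is uniformly $O(\rho_\varepsilon)$. Also $\int_Au_\varepsilon=o(\rho_\varepsilon)$, because $v=0$ on $A$. Hence $\int_Ap_0u_\varepsilon=\varepsilon|A|+o(\varepsilon)$. □

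### 4.3 Nonuniqueness of the central path

For the logarithmic barrier, the equation $v(v+Kv)=\mathbf 1_B$ is a continuous version of the diagonal scaling problem for copositive matrices [9, 10]. We use a form in three variables to break a symmetry. Nonuniqueness for unpenalized semilinear control problems is known [13]. In the following example it is created by the barrier.

**Theorem 12.** *Let $\Omega=(0,4)$, $N=1$, $s=2$ and $\ell=-\log$. There are smooth data $\phi,f,\bar y$, with $\phi$ nondecreasing and Lipschitz, such that:*

(i) *$u_0=0$ is the unique global solution of $(\mathcal{CP}_0)$, and it satisfies (H2);*

(ii) *for every small $b$ and all sufficiently small $\varepsilon$, problem $(\mathcal{CP}^b_\varepsilon)$ has two solutions whose $L^2$ distance is of exact order $\sqrt\varepsilon$.*

*Proof.* A function is called symmetric if it is invariant under $x\mapsto4-x$.

*Step 1: a form in three variables.* Let $\eta=10^{-3}$, $\lambda=1/(13+\eta)$ and
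$$
F(m)=(m_1-m_2+m_3)^2+2m_1m_3+\eta|m|^2 .
$$
For $m\in(0,\infty)^3$, put $\hat F(m)=F(m)/(m_1m_2m_3)^{2/3}$, which is invariant under scaling. For $t>0$,
$$
F(1,t,1)\ge(2-t)^2+2\ge(2t+1)/3\ge t^{2/3}.
$$
Also $F(1,1+\eta,\eta)\le5\eta$. Hence
$$
\hat F(m)\ge1\ \text{ if }m_1=m_3,\qquad \hat F(1,1+\eta,\eta)\le\tfrac12. \tag{18}
$$

Let $g$ be the Dirichlet Green function of $-d^2/dx^2$ on $\Omega$, and let $\zeta_m=\sum_{i=1}^3m_ig(\cdot,i)$ for $m\in\mathbb R^3$. This function is piecewise affine, and its values $z_i=\zeta_m(i)$ satisfy
$$
m=(2z_1-z_2,\ 2z_2-z_1-z_3,\ 2z_3-z_2).
$$
The coefficient of $z_1z_3$ in $\lambda F(m)-|m|^2$ is $\lambda(26+2\eta)-2=0$. So this quadratic form is the sum of a form in $(z_1,z_2)$ and a form in $(z_2,z_3)$.

The polynomials $t^2$, $t(1-t)$ and $(1-t)^2$ are linearly independent. We can therefore prescribe three moments on each of the intervals $(1,2)$ and $(2,3)$, and find $\chi\in C_c^\infty((1,2)\cup(2,3))$ with
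$$
\int_\Omega\chi\zeta_m^2\,dx=\lambda F(m)-|m|^2\quad\text{for all }m\in\mathbb R^3. \tag{19}
$$
Averaging $\chi$ with its reflection, we may take it symmetric.

*Step 2: the set $B$.* Let $B_i=[i-\sigma/2,i+\sigma/2]$ and $B=B_1\cup B_2\cup B_3$. For $v\in L^2$ supported in $B$, put $m_i=\sigma^{-1/2}\int_{B_i}v$, so that $|m|\le\|v\|_2$. Define
$$
\tilde Q(v)=\|v\|_2^2-|m|^2+\lambda F(m),\qquad Q^0(v)=\|v\|_2^2+\int_\Omega(1+\chi/\sigma)(S_0v)^2\,dx .
$$
If $v\ge0$, then $\tilde Q(v)\ge\lambda\eta\|v\|_2^2$. Since $g$ is Lipschitz, $S_0v=\sigma^{1/2}(\zeta_m+O(\sigma)\|v\|_2)$ uniformly. By (19), $Q^0(v)-\tilde Q(v)=O(\sigma)\|v\|_2^2$. Fix $\sigma$ so small that the $B_i$ are disjoint, $B$ does not meet $\operatorname{supp}\chi$, and
$$
|Q^0(v)-\tilde Q(v)|\le\tfrac1{20}\lambda\eta\|v\|_2^2. \tag{20}
$$

*Step 3: the data.* Choose a smooth symmetric $P\ge0$ on $[0,4]$ that vanishes exactly on $B\cup\{0,4\}$. Let $Y=\chi/(\sigma P)$, extended by zero, so that $Y\in C_c^\infty(\Omega)$. For $R\ge2\|Y\|_\infty$ and $\tau>0$, set
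$$
\phi(t)=\tau R^2\big(t+R\sin(t/R)\big),\qquad y_0=R\arcsin(Y/R),\qquad p_0=P/\tau,
$$
$$
f=-y_0''+\phi(y_0),\qquad \bar y=y_0+p_0''-\phi'(y_0)p_0 .
$$
Then $f$ and $\bar y$ are symmetric, and $y_0,p_0$ are the state and adjoint state of $u_0=0$. Moreover $0\le\phi'\le2\tau R^2$ and $\phi''(y_0)=-\tau Y$, so that $\kappa=1+\chi/\sigma$.

*Step 4: global optimality.* For $u\ge0$, let $z=y_u-y_0$. Then $z=S_cu$ with $0\le c\le2\tau R^2$, so $0\le z\le S_0u$. With $D=\phi(y_0+z)-\phi(y_0)-\phi'(y_0)z$, the adjoint equation gives
$$
J_0(u)-J_0(0)=\int_\Omega p_0u\,dx+\tfrac12\|u\|_2^2+\tfrac12\|z\|_2^2-\int_\Omega p_0D\,dx .
$$
Suppose that $J_0(u)\le J_0(0)$. We have $D\le(\phi'(0)-\phi'(y_0))z\le\tau Y^2z$, hence $\frac12\|u\|_2^2\le\int PY^2S_0u$. So $\|u\|_2$ and $\|z\|_\infty$ are bounded by a constant $M$ that is independent of $R$ and $\tau$.

Fix $R=\max(2\|Y\|_\infty,M)$. Since $|y_0|\le\pi R/6$, both $y_0$ and $y_0+z$ take values in $[-\pi R/2,\pi R/2]$, where $\phi''$ is nonincreasing. Thus $D\le\frac12\phi''(y_0)z^2$, and
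$$
\tau^{-1}\int_\Omega Pu\,dx+\tfrac12\|u\|_2^2+\tfrac12\int_\Omega\kappa z^2\,dx\le0. \tag{21}
$$

Assume that such controls $u\ne0$ exist along a sequence $\tau\to0$. Let $e\ge0$ be a weak limit point of $u/\|u\|_2$. Along the corresponding subsequence, $z/\|u\|_2\to S_0e$ uniformly. Dividing (21) by $\|u\|_2^2$ and using $\|u\|_2\le M$, we obtain
$$
\int_\Omega Pe\,dx=0,\qquad 1+\int_\Omega\kappa(S_0e)^2\,dx\le0 .
$$
So $e$ is nonzero, is supported in $B$, and satisfies $Q^0(e)\le0$. This contradicts (20) and the lower bound on $\tilde Q$. Hence $0$ is the unique global solution for small $\tau$.

The cone $\mathcal C$ consists of the nonnegative functions supported in $B$. As $\tau\to0$, we have $S\to S_0$ in operator norm. By (20), we may fix $\tau$ so small that also
$$
0.9\,\tilde Q\le Q\le1.1\,\tilde Q\quad\text{on }\mathcal C. \tag{22}
$$
This gives (H2) and proves (i).

*Step 5: symmetry breaking.* Up to a constant, $T(v)=\frac12Q(v)-\int_B\log v$ on $\mathcal C$. If $T(v)$ is finite, then
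$$
\min_{t>0}T(tv)=\tfrac12|B|\log\mathcal R(v)+\text{const},\qquad \mathcal R(v):=Q(v)\exp\Big(-\frac2{|B|}\int_B\log v\,dx\Big).
$$
So the solutions of $(\mathcal T)$ minimize $\mathcal R$. By (22) and Jensen's inequality on each $B_i$, we have $\mathcal R(v)\ge0.9\,\sigma\lambda\hat F(m)$. If $v$ is constant on each $B_i$, then $\mathcal R(v)\le1.1\,\sigma\lambda\hat F(m)$.

In view of (18), $\mathcal R\ge0.9\,\sigma\lambda$ on symmetric functions, whereas $\inf\mathcal R\le0.55\,\sigma\lambda$. Therefore no solution of $(\mathcal T)$ is symmetric.

Let $u_\varepsilon$ solve $(\mathcal{CP}^b_\varepsilon)$. Its reflection $\check u_\varepsilon$ is also a solution. If $\|u_\varepsilon-\check u_\varepsilon\|_2=o(\sqrt\varepsilon)$ along some sequence, Theorem 7(ii) would produce a symmetric solution of $(\mathcal T)$. So $\|u_\varepsilon-\check u_\varepsilon\|_2\ge c\sqrt\varepsilon$ for some $c>0$ and all small $\varepsilon$. The matching upper bound follows from (13). □

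Thus the uniqueness assertion of [6, Theorem 20] is false without (H1), and (H3) cannot be replaced by (H2) in Theorem 7(iii). Alternating between $u_\varepsilon$ and $\check u_\varepsilon$ shows that the extraction of a subsequence in Theorem 7(ii) is necessary, even for minimizers.

## References

[1] F. Alvarez, J. Bolte, J.F. Bonnans, and F.J. Silva. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Math. Program.*, 135:473–507, 2012.

[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

[4] J.F. Bonnans. Second order analysis for control constrained optimal control problems of semilinear elliptic systems. *Appl. Math. Optim.*, 38:303–325, 1998.

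[5] J.F. Bonnans and A. Shapiro. *Perturbation analysis of optimization problems.* Springer, New York, 2000.

[6] J.F. Bonnans and F.J. Silva. Asymptotic expansion for the solution of a penalized control constrained semilinear elliptic problems. INRIA Report RR-7126, 2009. Journal version: *SIAM J. Control Optim.*, 49:2494–2517, 2011. Statement numbers refer to the report.

[7] E. Casas and F. Tröltzsch. A general theorem on error estimates with application to a quasilinear elliptic optimal control problem. *Comput. Optim. Appl.*, 53:173–206, 2012.

[8] D. Gilbarg and N.S. Trudinger. *Elliptic partial differential equations of second order.* Springer, Berlin, 1983.

[9] C.R. Johnson and R. Reams. Scaling of symmetric matrices by positive diagonal congruence. *Linear Multilinear Algebra*, 57:123–140, 2009.

[10] A.W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numer. Math.*, 12:83–90, 1968.

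[11] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[12] R.D.C. Monteiro and T. Tsuchiya. Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem. *Math. Oper. Res.*, 21:793–814, 1996.

[13] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485, 2020.

[14] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[15] C.G. Simader. *On Dirichlet's boundary value problem.* Lecture Notes in Mathematics 268. Springer, Berlin, 1972.

[16] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15:189–258, 1965.

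[17] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[18] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[19] S.J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.*, 27:585–613, 2002.
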